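# Broyden-like Methods for Monotone Variational Inequality and Nonlinear Complementarity Problems without Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The Broyden-like methods of Li and Fukushima use a derivative-free line search that charges each step $\sigma_1<1$ times the distance travelled by the residual. Their convergence theory needs a bounded level set. We ask whether the line search can replace this hypothesis, and show that the answer changes at the excluded value $\sigma_1=1$. For every $\sigma_1<1$ and every backtracking factor below $1/4$, the iterates can diverge on a strictly monotone complementarity problem in two variables with a unique solution. For $\sigma_1=1$, with the smoothed residual as right-hand side and a suitably decaying tolerance, this cannot happen. On every monotone complementarity problem with locally Lipschitz Jacobian, from any initial point and nonsingular matrix, either the residual tends to zero or the normalized iterates yield a certificate of infeasibility. A similar alternative, with the residual vanishing along a subsequence, holds for smooth monotone variational inequalities with independent equality constraints, provided that the mapping is strongly monotone or the linear and quadratic constraints exclude lines. In both cases convergence is Q-superlinear whenever there is a strictly complementary solution with nonsingular Jacobian.

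**Key words:** Variational inequality problem, nonlinear complementarity problem, Broyden-like method, derivative-free line search, infeasibility certificate, superlinear convergence

## 1. Introduction

Let $F:R^n\to R^n$ and $X=\{x\mid g(x)\ge0,\ h(x)=0\}$, where $g:R^n\to R^{m_1}$ has concave components and $h:R^n\to R^{m_2}$ is affine. The variational inequality problem VI$(X,F)$ asks for $x\in X$ with $F(x)^T(y-x)\ge0$ for all $y\in X$. With $z=(x,\lambda,\mu)$ and $L(z)=F(x)-\nabla g(x)\lambda-\nabla h\,\mu$, its KKT system is

$$L(z)=0,\qquad \min(\lambda,g(x))=0,\qquad h(x)=0. \tag{1.1}$$

The case $X=R^n_+$ is the nonlinear complementarity problem NCP$(F)$:

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.2}$$

Li and Fukushima [11] solve these problems without derivatives of $F$. They use the perturbed Fischer–Burmeister function

$$\phi^\epsilon(a,b)=\sqrt{a^2+b^2+\epsilon^2}-a-b$$

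and apply a Broyden-like update to $H^\epsilon(z)=(L(z),-\Phi^\epsilon(z),-h(x))$, where $\Phi_i^\epsilon(z)=\phi^\epsilon(\lambda_i,g_i(x))$. For (1.2) they use $\Psi_i^\epsilon(x)=\phi^\epsilon(x_i,F_i(x))$ instead. At iteration $k$, a step $s$ that changes the smoothed residual from $v$ to $v^+$ is accepted if

$$\|v^+\|+\sigma_1\|v^+-v\|+\sigma_2\|s\|^2\le\|v\|+\eta_k, \tag{1.3}$$

where $0<\sigma_1<1$, $\sigma_2>0$ and $\sum\eta_k<\infty$.

Global convergence is proved in [11] under the assumption that a level set of the residual, determined by the starting point, is bounded. The analyses for smooth equations in [6] and [12] make the same kind of assumption. For (1.1) it is a real restriction. Suppose that $X$ is nonempty and bounded and $m_1\ge1$. A maximizer $x$ of $\min_i g_i$ on $\{h=0\}$ satisfies $\nabla g(x)\lambda+\nabla h\,\mu=0$ for some $\mu$ and some nonzero $\lambda\ge0$. Then $H^0(x,t\lambda,t\mu)$ stays bounded as $t\to\infty$, so all sufficiently high level sets are unbounded.

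The term $\sigma_1\|v^+-v\|$ is a distinctive feature of (1.3), and it is absent from the better known line search of [12]. In [11] it serves to make the steps summable in the local analysis. We ask whether it can do more: *can this term take the place of the bounded level set?* For monotone problems we obtain the following answer.

1. For the unchanged NCP method of [11] on a solvable problem, with $\eta_k=O(k^{-3/2})$, the term raises the level below which the iterates must stay bounded by the factor $1/\sqrt{1-\sigma_1^2}$ (Theorem 7.1).

2. No fixed $\sigma_1<1$ suffices for all problems. If the backtracking factor is below $1/4$, the method can diverge on a strictly monotone NCP in two variables with a unique, regular solution (Theorem 7.2).

3. The value $\sigma_1=1$ suffices if the smoothed residual is used as the right-hand side and $\eta_k=\eta k^{-\omega}$ with $3/2\le\omega\le2$. For an NCP with locally Lipschitz Jacobian, the residual then tends to zero whenever its infimum is zero. Otherwise the iterates produce a certificate of infeasibility (Theorem 6.1). The convergence statement also covers linear problems with $P_*$ matrices.

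Under Assumption A below, a version of the third statement holds for (1.1) (Theorems 4.1 and 4.2). A shift of the multiplier also removes the hypothesis of [11] that the smoothed Jacobians are nonsingular at accumulation points. Superlinear convergence is retained when a strictly complementary solution with nonsingular Jacobian exists, and convergence of the iterates to it is now a conclusion rather than a hypothesis.

When $\sigma_1=1$, condition (1.3) bounds the defect in the triangle inequality for the points $v$, $v^+$ and $0$. The residual must therefore move almost straight towards the origin, as it does along the Newton path [3], however poor the Broyden matrix is. We show that this is too little freedom for an escape to infinity, but still enough for the update to learn a useful direction.

Other ways of avoiding bounded level sets are known. Sun [16] uses regularization, and Andersen and Ye [1] use a homogeneous embedding that also detects infeasibility. Both methods need exact Jacobians. The quasi-Newton methods of Themelis and Patrinos [17] and of Jiang and Mokhtari [8] are safeguarded by fixed-point or extragradient steps, and their analyses assume that a solution exists. Splitting methods for homogeneous embeddings detect infeasibility for affine mappings [14], and have been combined with Broyden directions for conic programs [15]. They solve linear systems with the true problem matrix. We know of no earlier quasi-Newton method for nonlinear monotone problems that is proved both to satisfy the above alternative and to converge superlinearly.

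Section 2 studies the smoothed KKT mapping, and Section 3 states the algorithm. Sections 4 and 5 prove global and superlinear convergence. Section 6 treats the NCP, Section 7 treats $\sigma_1<1$, and Section 8 records what remains open.

## 2. Preliminaries

Norms are Euclidean, and gradients are the columns of $\nabla g$ and $\nabla h$. Let $Q$ be the set of indices $i$ for which $g_i$ is affine or quadratic.

**Assumption A** (i) $F$ is monotone and the $g_i$ are concave on $R^n$. The derivatives $\nabla F$ and $\nabla^2g_i$ are locally Lipschitz, and $\nabla h$ has full column rank.

(ii) Either $F$ is strongly monotone, or $d=0$ is the only vector such that $\nabla h^Td=0$ and $\nabla g_i(x)^Td=0$ for all $x$ and all $i\in Q$.

The second alternative in (ii) holds if the constraints include $x\ge0$, a ball, or a polyhedron with a vertex. Any nonempty $X$ that contains no line satisfies it after redundant linear inequalities are added. We assume neither solvability nor a Slater condition.

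Put

$$\mathcal K=R^n\times R_+^{m_1}\times R^{m_2},\qquad T(z)=(L(z),g(x),h(x)).$$

Then (1.1) is equivalent to VI$(\mathcal K,T)$. Let $D(x,x')=g(x')+\nabla g(x')^T(x-x')-g(x)$, which is nonnegative by concavity. For $z,z'\in\mathcal K$ we have

$$(z-z')^T(T(z)-T(z'))=(x-x')^T(F(x)-F(x'))+\lambda^TD(x',x)+\lambda'^TD(x,x')\ge0. \tag{2.1}$$

We call $\nu\in\mathcal K$ a *certificate* if

$$\sup_{z\in\mathcal K}\nu^TT(z)<0.$$

A certificate shows that the conditions $L(z)=0$, $g(x)\ge0$, $h(x)=0$ cannot be met on $\mathcal K$, even in the limit.

The first lemma is of a type familiar from non-interior continuation methods [7, 9].

**Lemma 2.1** *Let $\epsilon>0$. Then $u=-\phi^\epsilon(a,b)$ if and only if*

$$a>u,\qquad b>u,\qquad 2(a-u)(b-u)=u^2+\epsilon^2.$$

**Proof** The equation is equivalent to $(a+b-u)^2=a^2+b^2+\epsilon^2$. If $u=-\phi^\epsilon(a,b)$, it holds, and $a-u=\sqrt{a^2+b^2+\epsilon^2}-b>0$. Likewise $b>u$. Conversely, the three conditions and the arithmetic-geometric mean inequality give $a+b-u\ge\sqrt{2(u^2+\epsilon^2)}+u>0$, so we may take square roots. □

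For given $z$ and $\epsilon\ge0$, write

$$u=-\Phi^\epsilon(z),\qquad \pi=\lambda-u,\qquad w=g(x)-u,\qquad \tilde z=(x,\pi,\mu).$$

If $\epsilon>0$, Lemma 2.1 gives

$$\pi>0,\qquad w>0,\qquad 2\pi_iw_i=u_i^2+\epsilon^2. \tag{2.2}$$

Negative multipliers can destroy the monotonicity of $L$ in $x$, a difficulty addressed in [4] by imposing constraints. We instead evaluate $L$ at $\tilde z$ and define

$$G^\epsilon(z)=(L(\tilde z),u,h(x))=T(\tilde z)-(0,w,0). \tag{2.3}$$

We have $G^\epsilon(z)=P(x)H^\epsilon(z)$ with a nonsingular block triangular matrix $P(x)$, which is constant if $g$ is affine. In particular, the zeros of $G^0$ are the KKT points. Since $|\phi^\epsilon-\phi^{\epsilon'}|\le|\epsilon-\epsilon'|$,

$$\|G^\epsilon(z)-G^{\epsilon'}(z)\|\le\sqrt{m_1}\,(1+\|\nabla g(x)\|)\,|\epsilon-\epsilon'|. \tag{2.4}$$

**Lemma 2.2** *Let Assumption A hold and $\epsilon>0$. Then $G^\epsilon$ is injective and its Jacobian is nonsingular everywhere.*

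**Proof** Let $G^\epsilon(z)=G^\epsilon(z')$. Then $u=u'$, so $\pi_iw_i=\pi_i'w_i'$. Hence $(\pi_i-\pi_i')(w_i-w_i')\le0$, with equality only if both factors vanish. By (2.3), the sum of these products is the left side of (2.1) at $\tilde z,\tilde z'$. It follows that

$$\pi=\pi',\qquad g(x)=g(x'),\qquad D(x,x')=0,\qquad d^T(F(x)-F(x'))=0,$$

where $d=x-x'$. We also have $\nabla h^Td=0$.

For $i\in Q$, these equations give $\nabla g_i(x')^Td=0$ and $d^T\nabla^2g_i\,d=0$. Since $\nabla^2g_i$ is constant and semidefinite, $\nabla g_i(\cdot)^Td$ vanishes identically. Assumption A(ii) now gives $d=0$. Then $\lambda=\lambda'$, and $\mu=\mu'$ by the rank condition.

Next, let $(d,\dot\lambda,\dot\mu)$ be in the kernel of the Jacobian. Both partial derivatives of $\phi^\epsilon$ are negative, so the second block gives $\dot\lambda_i=-c_i\nabla g_i(x)^Td$ with $c_i>0$. It also shows that the derivative of $\pi$ is $\dot\lambda$. The third block gives $\nabla h^Td=0$. Multiplying the first block by $d^T$, we get

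$$d^T\nabla F(x)d-\sum_i\pi_i\,d^T\nabla^2g_i(x)d+\sum_ic_i(\nabla g_i(x)^Td)^2=0.$$

All terms are nonnegative, so all vanish. As before $d=0$, and then $\dot\lambda=0$ and $\dot\mu=0$. □

The next lemma shows that a divergent sequence determines a supporting hyperplane of the range of $G^\epsilon$, and that the residual can approach this hyperplane only slowly. The limiting argument in its first part is familiar from interior-point theory. See [13] for ranges of interior-point mappings and [18] for certificates obtained from divergent iterates.

**Lemma 2.3** *Let Assumption A hold and $\{\epsilon_k\}$ be positive and bounded. Suppose that $\|z_k\|\to\infty$, $z_k/\|z_k\|\to\nu$ and $G^{\epsilon_k}(z_k)\to\bar v$. Then $\nu\in\mathcal K$ and*

$$\nu^TT(z)\le\nu^T\bar v\qquad\forall z\in\mathcal K. \tag{2.5}$$

*Moreover, for any $\epsilon,M>0$ there is $c>0$ such that*

$$\nu^T(\bar v-G^\epsilon(z))\ge\frac{c}{1+\|z\|}\qquad\text{whenever }\|G^\epsilon(z)\|\le M. \tag{2.6}$$

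**Proof** The differences $\tilde z_k-z_k$ are bounded and $\tilde z_k\in\mathcal K$, so $\nu\in\mathcal K$. For $z\in\mathcal K$, (2.1) and (2.3) give

$$(\tilde z_k-z)^TT(z)\le(\tilde z_k-z)^TT(\tilde z_k)\le(\tilde z_k-z)^TG^{\epsilon_k}(z_k)+\pi_k^Tw_k.$$

The last term is bounded by (2.2). Dividing by $\|z_k\|$ and taking limits proves (2.5).

Write $\nu=(\nu_x,\nu_\lambda,\nu_\mu)$. Letting the multipliers grow in (2.5) shows that $\nabla h^T\nu_x=0$ and $\nabla g(x)^T\nu_x\ge0$ for all $x$. For any $z$, (2.5) at the point $(x,0,\mu)$ reads

$$\nu^T(\bar v-G^\epsilon(z))\ge\pi^T\nabla g(x)^T\nu_x+\nu_\lambda^Tw.$$

If $\|G^\epsilon(z)\|\le M$, then $\pi_i,w_i\le C(1+\|z\|)$ for some constant $C$, because $g_i$ has an affine majorant. By (2.2), both are then at least $\epsilon^2/(2C(1+\|z\|))$. So (2.6) holds if $\nu_\lambda\ne0$, or if some $\nabla g_i(\cdot)^T\nu_x$ is a positive constant.

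Suppose that neither is the case. For $i\in Q$, the function $\nabla g_i(\cdot)^T\nu_x$ is affine and nonnegative, hence constant, hence zero. The second alternative of A(ii) then gives $\nu_x=0$. So does the first, since (2.5) at $(t\nu_x,0,0)$ bounds $\nu_x^TF(t\nu_x)$ above for all $t$. Now (2.5) says that $\nu_\mu^Th(x)$ is bounded above, so $\nu_\mu=0$. This contradicts $\|\nu\|=1$. □

## 3. Algorithm

We write $G^k$ for $G^{\epsilon_k}$, keep $G^0$ for $\epsilon=0$, and put

$$v_k=G^k(z_k),\qquad R_k=1+\max_{j\le k}\|z_j\|.$$

The tolerance in the line search is

$$\eta_k=\begin{cases}\eta k^{-\omega}&\text{if }\sigma_2>0,\\ \eta k^{-\omega}R_k^{-2}&\text{if }\sigma_2=0.\end{cases} \tag{3.1}$$

**Algorithm 1**

**Step 0.** Fix $\rho,\bar\theta\in(0,1)$, $\gamma,\eta,\epsilon_1>0$, $\sigma_2\ge0$ and $\omega\in[3/2,2]$. Take any $z_1$ and any nonsingular $B_1$. Set $k=1$.

**Step 1.** Compute $p_k=-B_k^{-1}v_k$.

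**Step 2.** Take as $\alpha_k$ the first $\alpha$ among $1,\rho,\rho^2,\ldots$ for which

$$\|G^k(z_k+\alpha p_k)\|+\|G^k(z_k+\alpha p_k)-v_k\|-\|v_k\|+\sigma_2\|\alpha p_k\|^2\le\eta_k. \tag{3.2}$$

**Step 3.** Put $s_k=\alpha_kp_k$, $z_{k+1}=z_k+s_k$ and $y_k=G^k(z_{k+1})-v_k$. Stop if $G^0(z_{k+1})=0$.

**Step 4.** If $s_k=0$, put $B_{k+1}=B_k$. Otherwise put

$$B_{k+1}=B_k+\theta_k\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2},$$

with any $\theta_k\in[1-\bar\theta,1+\bar\theta]$ that makes this matrix nonsingular.

**Step 5.** If $\epsilon_k<\gamma\|G^k(z_{k+1})\|$, keep $\epsilon_{k+1}=\epsilon_k$. Otherwise choose

$$0<\epsilon_{k+1}\le\tfrac12\min\{\epsilon_k,\ \gamma\|G^0(z_{k+1})\|\}.$$

**Step 6.** Increase $k$ by one and return to Step 1.

**Remark** Step 2 terminates because $\eta_k>0$, and at most one value of $\theta_k$ is excluded in Step 4. Apart from the choice $\sigma_1=1$, the rule (3.1) and the shifted multiplier, the method differs from that of [11] in using the smoothed residual in Step 1 and in the test of Step 5.

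If $\sigma_2>0$, then (3.2) implies $\sigma_2\|s_k\|^2\le\eta_k$. An exponent $\omega>2$ would therefore confine the iterates to a ball about $z_1$ whose radius does not depend on the problem. The option $\sigma_2=0$ imposes no such bound on the steps.

From now on we consider runs that do not stop. Let $\tau_k=\sum_{j\ge k}\eta_j$.

**Lemma 3.1** *The sequence $\{R_k^2\tau_k\}$ is bounded. If $\{z_k\}$ is bounded or $\{\epsilon_k\}$ is eventually constant, then $\sum\|y_k\|<\infty$. In the latter case $v_k$ has a limit $\bar v$, and for all large $k$*

$$\|\bar v\|+\|v_k-\bar v\|\le\|v_k\|+\tau_k. \tag{3.3}$$

**Proof** If $\sigma_2>0$, then $\|s_k\|=O(k^{-3/4})$. Hence $R_k=O(k^{1/4})$, while $\tau_k=O(k^{-1/2})$. If $\sigma_2=0$, the first assertion holds because $R_k$ is nondecreasing.

By (3.2),

$$\|y_k\|\le\|v_k\|-\|v_{k+1}\|+\eta_k+\|G^{k+1}(z_{k+1})-G^k(z_{k+1})\|.$$

In both stated cases the last term is summable by (2.4), so $\sum\|y_k\|<\infty$. Once $\epsilon_k$ is constant, the last term vanishes and $y_k=v_{k+1}-v_k$. Summing from $k$ onwards gives (3.3). □

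Let $J_k=\nabla G^k(z_k)^T$ and define

$$\delta_k=\frac{\|(B_k-J_k)p_k\|}{\|p_k\|},\qquad I=\{k\mid \delta_k^2\le1/k\},$$

with $\delta_k=0$ if $p_k=0$. The next lemma shows that (3.2) still allows progress. The reason is that the triangle defect is of second order in $\delta_k$.

**Lemma 3.2** *Suppose that $(z_k,\epsilon_k)\to(\bar z,\bar\epsilon)$, that $(z,\epsilon)\mapsto G^\epsilon(z)$ has a Lipschitz derivative near this limit, and that $\nabla G^{\bar\epsilon}(\bar z)$ is nonsingular. Then the following hold.*

*(i) $\sum\|s_k\|<\infty$ and $\sum\delta_k^2<\infty$. For large $k$, $\|p_k\|$ and $\|v_k\|$ are within constant factors of each other.*

*(ii) For all large $l$, at least half of the integers in $(l,2l]$ belong to $I$.*

*(iii) There is $c>0$ such that $\alpha_k\|v_k\|\ge\min\{\rho\|v_k\|,c/k\}$ for all large $k\in I$.*

**Proof** We have $y_k=J_ks_k+O(\|s_k\|^2)$ and $s_k\to0$, and $J_k$ has a nonsingular limit. Thus $\|s_k\|=O(\|y_k\|)$, which is summable by Lemma 3.1.

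We now use the bounded deterioration argument of [2]. For $E_k=B_k-J_k$ and $s_k\ne0$,

$$E_{k+1}=E_k-\theta_k\frac{E_ks_ks_k^T}{\|s_k\|^2}+\theta_k\frac{(y_k-J_ks_k)s_k^T}{\|s_k\|^2}+J_k-J_{k+1}.$$

Since $\theta_k(2-\theta_k)\ge1-\bar\theta^2$, it follows that

$$\|E_{k+1}\|_F\le\big(\|E_k\|_F^2-(1-\bar\theta^2)\delta_k^2\big)^{1/2}+O(\|s_k\|+\epsilon_k-\epsilon_{k+1}).$$

This also holds if $s_k=0$. The last term is summable, so $\{E_k\}$ is bounded. Squaring and summing gives $\sum\delta_k^2<\infty$. The rest of (i) follows from $\|J_kp_k+v_k\|=\delta_k\|p_k\|$. Part (ii) follows from $\sum_{k\notin I}1/k\le\sum\delta_k^2<\infty$.

For (iii), let $k\in I$ be large and $v_k\ne0$. Consider $\alpha\le\rho$ such that $t=\alpha\|v_k\|\le1/k$. Then

$$G^k(z_k+\alpha p_k)=(1-\alpha)v_k+\alpha e,\qquad \|e\|=O\big((\delta_k+t)\|v_k\|\big).$$

Apply the inequality $\|a+b\|\le\|a\|+a^Tb/\|a\|+\|b\|^2/(2\|a\|)$ to each of the first two norms in (3.2). The terms linear in $e$ cancel, and we obtain

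$$\|(1-\alpha)v_k+\alpha e\|+\alpha\|v_k-e\|-\|v_k\|\le\frac{\alpha\|e\|^2}{2(1-\alpha)\|v_k\|}.$$

So the left side of (3.2) is $O(t\delta_k^2+t^2)=O(t/k)$.

As $R_k$ is bounded, $k^2\eta_k$ is bounded away from zero. Hence there is $c_1\in(0,1]$ such that every $\alpha\le\rho$ with $\alpha\|v_k\|\le c_1/k$ satisfies (3.2). If $\alpha_k<\rho$, then $\alpha_k/\rho\le\rho$ was rejected, and so $\alpha_k\|v_k\|>\rho c_1/k$. □

## 4. Global Convergence

As in [11], we distinguish two cases according to the index set

$$\bar K=\{k\mid\epsilon_k\ge\gamma\|G^k(z_{k+1})\|\}.$$

**Theorem 4.1** *Let Assumption A hold. If $\bar K$ is finite, then $\|z_k\|\to\infty$ and every accumulation point of $\{z_k/\|z_k\|\}$ is a certificate.*

**Proof** For large $k$ we have $\epsilon_k=\bar\epsilon>0$. By Lemma 3.1 and Step 5, $v_k\to\bar v$ with $\|\bar v\|\ge\bar\epsilon/\gamma$.

Suppose that $\{z_k\}$ has an accumulation point $\bar z$. Then $G^{\bar\epsilon}(\bar z)=\bar v$. By Lemma 2.2, $G^{\bar\epsilon}$ has a continuous inverse on its range, so $z_k\to\bar z$. Lemma 3.2 applies and gives $\|s_k\|\ge c'/k$ for some $c'>0$ and all large $k\in I$. By part (ii) of that lemma,

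$$\sum_{l<k\le2l}\|s_k\|\ge c'/4$$

for all large $l$. This contradicts $\sum\|s_k\|<\infty$. Hence $\|z_k\|\to\infty$.

Let $\nu$ be an accumulation point of $\{z_k/\|z_k\|\}$. Lemma 2.3, applied to a subsequence, gives (2.5). Its inequality (2.6) applies to all large $k$, not only to that subsequence, and gives

$$\nu^T(\bar v-v_k)\ge c/R_k. \tag{4.1}$$

By (2.5), it remains to prove that $\nu^T\bar v<0$. Put

$$\ell_k=\|v_k-\bar v\|,\qquad e_k=v_k-\bar v-\ell_k\frac{\bar v}{\|\bar v\|}.$$

Expanding the squares, and then using (3.3), Lemma 3.1 and $\ell_k\to0$, we find

$$\|e_k\|^2=\frac{\ell_k}{\|\bar v\|}\Big((\|\bar v\|+\ell_k)^2-\|v_k\|^2\Big)=O(\ell_k\tau_k)=o(R_k^{-2}).$$

If $\nu^T\bar v\ge0$, then

$$\nu^T(\bar v-v_k)=-\nu^Te_k-\ell_k\frac{\nu^T\bar v}{\|\bar v\|}\le\|e_k\|=o(1/R_k),$$

which contradicts (4.1). □

Let $\hat z_k$ denote the point $\tilde z$ formed from $z_{k+1}$ and $\epsilon_k$.

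**Theorem 4.2** *Let Assumption A hold. Then $\bar K$ is infinite if and only if no certificate exists. In particular, it is infinite if (1.1) has a solution. When $\bar K$ is infinite, the following hold.*

*(i) $\epsilon_k\to0$, and the left sides of (1.1) at $\hat z_k$ tend to zero as $k\to\infty$ in $\bar K$.*

*(ii) If $g$ is affine, then $H^0(z_k)\to0$ along the whole sequence.*

*(iii) If the set of KKT points is nonempty and bounded, then $\{z_k\}$ is bounded and all its accumulation points are KKT points.*

**Proof** If no certificate exists, then $\bar K$ is infinite by Theorem 4.1. Conversely, let $\bar K$ be infinite. Then $\epsilon_k\to0$, and $G^k(z_{k+1})\to0$ along $\bar K$. By (2.3), $\liminf_{k\in\bar K}\nu^TT(\hat z_k)\ge0$ for every $\nu\in\mathcal K$, so there is no certificate. Moreover, (2.2) gives

$$|\min(\pi_i,g_i(x))|\le|u_i|+\sqrt{(u_i^2+\epsilon^2)/2},$$

which proves (i).

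If $k<k'$ are consecutive elements of $\bar K$, then (3.2) gives $\|v_j\|\le\|v_{k+1}\|+\tau_{k+1}$ for $k<j\le k'$. Together with (2.4), this shows that

$$v_k\to0\quad\text{if }\{\nabla g(x_{k+1})\}_{k\in\bar K}\text{ is bounded}. \tag{4.2}$$

Part (ii) follows from (4.2) and (2.4).

For (iii), we claim that any sequence along which $G^\epsilon(z)\to0$, with positive bounded $\epsilon$, is bounded. Otherwise Lemma 2.3 gives a unit vector $\nu\in\mathcal K$ with $\nu^TT\le0$ on $\mathcal K$. By Minty's lemma [5], $\bar z\in\mathcal K$ solves the monotone problem VI$(\mathcal K,T)$ exactly when $(z-\bar z)^TT(z)\ge0$ for all $z\in\mathcal K$. This property passes from $\bar z$ to $\bar z+t\nu$ for all $t\ge0$, so the set of KKT points is unbounded. The claim follows.

The claim shows first that $\{z_{k+1}\}_{k\in\bar K}$ is bounded. Then $v_k\to0$ by (4.2), and the claim shows that $\{z_k\}$ is bounded. Its accumulation points are zeros of $G^0$ by continuity. □

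## 5. Superlinear Convergence

**Assumption B** There is a KKT point $\bar z$ such that $\bar\lambda+g(\bar x)>0$ and $\nabla H^0(\bar z)$ is nonsingular.

The proof in [11] that unit steps are accepted relies on the margin $1-\sigma_1$. That margin is no longer available. We show instead that the error eventually decays faster than $\eta_k$.

**Theorem 5.1** *Let Assumptions A and B hold. Then, for every $z_1$ and every nonsingular $B_1$, the sequence $\{z_k\}$ converges to $\bar z$ Q-superlinearly, and $\alpha_k=1$ for all large $k$.*

**Proof** The set of KKT points is convex by Minty's lemma, and $\bar z$ is isolated in it. So $\bar z$ is the only KKT point. Theorem 4.2 gives $z_k\to\bar z$ and $\epsilon_k\to0$.

By strict complementarity, $G^\epsilon(z)$ has a Lipschitz derivative near $(\bar z,0)$, and $G^\epsilon(z)-G^0(z)=O(\epsilon^2)$ there. Since $G^0=PH^0$, the Jacobian of $G^0$ at $\bar z$ is nonsingular. Thus Lemma 3.2 applies.

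Let $d_k=\|z_k-\bar z\|$. Both branches of Step 5 give $\epsilon_k=O(d_k+\epsilon_k^2)$, so $\epsilon_k=O(d_k)$. Therefore

$$v_k=J_k(z_k-\bar z)+O(d_k^2),$$

and $\|v_k\|$, $\|p_k\|$ and $d_k$ are of the same order. From $\|J_kp_k+v_k\|=\delta_k\|p_k\|$ we get

$$\|z_k+p_k-\bar z\|=O(\delta_kd_k+d_k^2)=o(d_k). \tag{5.1}$$

By convexity of the norm, for all large $k$,

$$d_{k+1}\le(1-\alpha_k/2)d_k. \tag{5.2}$$

In particular, $\{d_k\}$ is eventually nonincreasing. Lemma 3.2 then gives, for some $c'>0$ and all large $l$,

$$\sum_{l<k\le2l}\|s_k\|\ge c'\min\{l\,d_{2l},1\}.$$

The left side tends to zero, so $kd_k\to0$. Lemma 3.2(iii) now yields $\alpha_k\ge\rho$ for all large $k\in I$. By (5.2) and Lemma 3.2(ii),

$$d_{2l}\le(1-\rho/2)^{l/2}d_l$$

for all large $l$. Hence $k^2d_k\to0$.

For $\alpha=1$, the left side of (3.2) is $O(d_k)=o(\eta_k)$. So the unit step is eventually accepted, and (5.1) completes the proof. □

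## 6. Broyden-like Method for Nonlinear Complementarity Problems

For (1.2) no multipliers are needed.

**Algorithm 2** Run Algorithm 1 in $R^n$, with $z=x$ and $G^\epsilon=-\Psi^\epsilon$.

**Assumption A′** Either (a) $F$ is monotone on $R^n$ with locally Lipschitz Jacobian, or (b) $F(x)=Mx+q$, where $M$ is a $P_*$ matrix. The latter means that for some $\kappa_0\ge0$

$$d^TMd\ge-4\kappa_0\sum_i\max\{d_i(Md)_i,0\}\qquad\forall d\in R^n.$$

In both cases $F$ is a $P_0$ function (see [10] for (b)). That is, for $x\ne x'$ there is an $i$ with $x_i\ne x_i'$ and $(x_i-x_i')(F_i(x)-F_i(x'))\ge0$. For such $F$ and $\epsilon>0$, the matrix $\nabla\Psi^\epsilon$ is nonsingular everywhere [11, Lemma 6.3]. The mapping $\Psi^\epsilon$ is also injective, since by Lemma 2.1 equal values would make the above product negative.

Inequality (2.4) is replaced by $\|\Psi^\epsilon-\Psi^{\epsilon'}\|\le\sqrt n\,|\epsilon-\epsilon'|$. Lemmas 3.1 and 3.2 therefore hold with the same proofs.

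A *certificate* for (1.2) is a pair $(\xi,\zeta)\ge0$ such that

$$\sup_{x\in R^n}\{\xi^TF(x)+\zeta^Tx\}<0.$$

For all $\epsilon\ge0$ we have $-\Psi^\epsilon(x)\le\min(x,F(x))$. So a certificate bounds $\|\Psi^\epsilon(x)\|$ away from zero, uniformly in $x$ and $\epsilon$.

**Lemma 6.1** *Let Assumption A′ hold and $\{\epsilon_k\}$ be positive and bounded. Suppose that $\|x_k\|\to\infty$ and $u_k=-\Psi^{\epsilon_k}(x_k)\to\bar v$. Then there is $(\xi,\zeta)\ge0$ with $\xi\ne0$ such that*

$$\xi^T(F(x)-\bar v)+\zeta^T(x-\bar v)\le0\qquad\forall x\in R^n. \tag{6.1}$$

*In case (a), every accumulation point of $(x_k,F(x_k))/\|(x_k,F(x_k))\|$ is such a pair. For any such pair, (2.6) holds with $\nu=\xi+\zeta$ and $G^\epsilon=-\Psi^\epsilon$.*

**Proof** Fix $x$. By Lemma 2.1, the vectors $x_k-u_k$ and $F(x_k)-u_k$ are positive and their componentwise products are bounded. Hence

$$(x_k-x)_i(F(x_k)-F(x))_i=-(x_k-u_k)_i(F(x)-u_k)_i-(F(x_k)-u_k)_i(x-u_k)_i+O(1). \tag{6.2}$$

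In case (a), the sum over $i$ is nonnegative. Dividing by $\|(x_k,F(x_k))\|$ and passing to a limit gives (6.1).

In case (b), suppose that $x>\bar v$ and $F(x)>\bar v$. Then each product in (6.2) is bounded above and their sum tends to $-\infty$, contrary to the $P_*$ property. So the affine set $\{(F(x)-\bar v,x-\bar v)\mid x\in R^n\}$ misses the open positive orthant. Separation gives a nonzero pair $(\xi,\zeta)\ge0$ satisfying (6.1).

In both cases $\xi\ne0$, because (6.1) with $\xi=0$ forces $\zeta=0$. Finally, for $u=-\Psi^\epsilon(x)$, (6.1) and Lemma 2.1 give

$$\nu^T(\bar v-u)\ge\xi^T(F(x)-u)\ge\sum_i\frac{\xi_i\epsilon^2}{2(x_i-u_i)},$$

which proves (2.6). □

**Theorem 6.1** *Let Assumption A′ hold and $\{x_k\}$ be generated by Algorithm 2.*

*(i) If $\inf_x\|\Psi^0(x)\|=0$, then $\Psi^0(x_k)\to0$. This case occurs whenever some $x\ge0$ has $F(x)\ge0$. If some $x>0$ has $F(x)>0$, then $\{x_k\}$ is also bounded.*

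*(ii) If $\inf_x\|\Psi^0(x)\|>0$, then $\|x_k\|\to\infty$ and a certificate exists. In case (a), every accumulation point of $(x_k,F(x_k))/\|(x_k,F(x_k))\|$ is a certificate.*

**Proof** If $\bar K$ is infinite, the argument for (4.2) gives $v_k\to0$ and $\epsilon_k\to0$. Hence $\Psi^0(x_k)\to0$.

If $\bar K$ is finite, repeat the proof of Theorem 4.1 with Lemma 6.1 in place of Lemma 2.3, scaling $\nu=\xi+\zeta$ to unit length. It gives $\|x_k\|\to\infty$ and $\nu^T\bar v<0$. By (6.1), $(\xi,\zeta)$ is a certificate, so the infimum is positive.

These two cases are therefore exactly (i) and (ii). A feasible point excludes a certificate. A strictly feasible point violates (6.1) with $\bar v=0$, and so excludes a divergent subsequence. □

**Theorem 6.2** *Let Assumption A′ hold. Suppose that (1.2) has a solution $\bar x$ with $\bar x+F(\bar x)>0$ at which $\nabla\Psi^0(\bar x)$ is nonsingular. Then $\{x_k\}$ converges to $\bar x$ Q-superlinearly.*

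**Proof** By the preceding proof, $v_k\to0$ and $\epsilon_k\to0$. By the implicit function theorem, the equations $-\Psi^{\epsilon_k}(x)=v_k$ have solutions tending to $\bar x$. By injectivity these solutions are the $x_k$. The proof of Theorem 5.1 now applies from its second paragraph on. □

## 7. The Case $\sigma_1<1$

We call Algorithm 2 of [11] *Algorithm LF*. Up to the sign of $B_k$, it differs from our Algorithm 2 as follows.

- It uses (1.3) with $\sigma_2>0$ and a prescribed positive summable sequence $\{\eta_k\}$.
- It uses $\Psi^0$ in place of $\Psi^{\epsilon_k}$ in Step 1 and in the test of Step 5.
- It requires $\sqrt n\gamma<1$, $0<\sigma_1<(1-\sqrt n\gamma)/(1+\sqrt n\gamma)$ and $\epsilon_1\le\gamma\|\Psi^0(x_1)\|/2$.

Put

$$r=\liminf_{\|x\|\to\infty}\|\Psi^0(x)\|,\qquad \Lambda=\frac{(1+\sqrt n\gamma)\|\Psi^0(x_1)\|+\sum_k\eta_k}{1-\sqrt n\gamma}.$$

The level set assumption of [11] requires $\Lambda\le r$. The first result weakens this requirement.

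**Theorem 7.1** *Let Assumption A′(a) hold, let (1.2) be solvable, and let $\eta_k=O(k^{-3/2})$. If $\Lambda\sqrt{1-\sigma_1^2}<r$, then the iterates of Algorithm LF are bounded.*

**Proof** Summing (1.3) as in [11, Lemmas 3.1 and 3.2] gives $\sum\|y_k\|<\infty$, $\sum\|s_k\|^2<\infty$ and $\|v_k\|\le\Lambda$, where $v_k=-\Psi^{\epsilon_k}(x_k)$. Hence $v_k$ has a limit $\bar v$, and $R_k=o(\sqrt k)$.

Suppose that $\{x_k\}$ is unbounded. Lemma 6.1 gives a unit vector $\nu$ satisfying (2.6). Fix $0<r'<r$. For small $\epsilon>0$, the range of $-\Psi^\epsilon$ meets the open ball $\{u\mid\|u\|<r'\}$, since the problem is solvable. The intersection is open because the Jacobian is nonsingular. It is relatively closed because $\{x\mid\|\Psi^\epsilon(x)\|\le r'\}$ is compact. So the range contains the ball, and (2.6) gives $\nu^T\bar v\ge r'$. Thus $\nu^T\bar v\ge r>0$.

Since $\bar v\ne0$, Step 5 shows that $\epsilon_k$ is eventually constant. So (4.1) holds. Put $\ell_k=\|v_k-\bar v\|$ and $\sigma'=\sqrt{1-r^2/\Lambda^2}<\sigma_1$. Splitting $\bar v$ along $\nu$ and its orthogonal complement, and using $\nu^T(v_k-\bar v)<0$, we get

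$$\bar v^T(v_k-\bar v)\le\sigma'\|\bar v\|\ell_k.$$

Summing (1.3) from $k$ onwards now gives

$$\sigma_1\ell_k\le\|v_k\|-\|\bar v\|+\tau_k\le\sigma'\ell_k+O(\ell_k^2)+\tau_k.$$

Therefore $c/R_k\le\ell_k=O(\tau_k)=O(k^{-1/2})$. This contradicts $R_k=o(\sqrt k)$. □

Some restriction of this kind is unavoidable for every $\sigma_1<1$. In the following example the Broyden direction reverses at each iteration, and the outward steps are longer than the inward ones.

**Theorem 7.2** *Let $0<\sigma_1<1$, $\sigma_2>0$, $\gamma>0$, $0<\rho<1/4$, and $0<\eta_k=O(k^{-\omega})$ for some $\omega>1$. Then there is a mapping $F(t,w)=(f_1(t),f_2(w))$ with the following properties.*

*(i) The derivatives $f_1',f_2'$ are positive, bounded and Lipschitz on $R$. The problem NCP$(F)$ has a unique solution, which satisfies the hypotheses of Theorem 6.2.*

*(ii) For suitable $x_1$ and nonsingular $B_1$, Algorithm LF with $\epsilon_1=1$ and $\theta_k\equiv1$ gives $\|x_k\|\to\infty$ and $\inf_k\|\Psi^0(x_k)\|>0$.*

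*The same statement holds for Algorithm 2 with (3.2) replaced by (1.3).*

**Proof** We construct a trajectory with prescribed steplengths, then recover $F$, and finally check that the line search selects these steplengths.

*Scales.* Choose $b,\kappa,\vartheta$ with

$$\sqrt\rho<b<\kappa<\min\{1/2,\rho^{1/4}\},\qquad \max\{3/4,1/\omega\}<\vartheta<1,$$

and put $c=(b/\kappa-2b)/2>0$. Let $i_0$ be a large integer and $W=\rho^{-2i_0}$. For $i\ge i_0$, set

$$\Delta_i=\sqrt{(1-\sigma_1)W\rho^i/\sigma_2},\qquad A_i=\frac{\rho^i}{(1+\kappa)b\Delta_i},\qquad N_i=\lceil\rho^{-\vartheta i}\rceil .$$

Iterations $2l-1$ and $2l$ form *cycle* $l$. The first $N_{i_0}$ cycles have *level* $i_0$, the next $N_{i_0+1}$ have level $i_0+1$, and so on. Let $i(l)$ be the level of cycle $l$. Below, $O$, $o$ and $\asymp$ refer to $i_0\to\infty$ and are uniform in the iteration.

Write $x_k=(t_k,w_k)$, with $x_1=(N_{i_0}\Delta_{i_0},\,4W+1)$. For $\epsilon=1$, on the region $t\ge t_1/4$, $|w-4W|\le2$, we prescribe $-\Psi^\epsilon(t,w)=(U(t),V(w))$, where

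$$U(t)=1-\frac3t+\sum_lm_l\,\chi\Big(\frac{t-t_{2l-1}}{c\Delta_{i(l)}}\Big),\qquad V(w)=W(w-4W).$$

Here $\chi$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We call the interval $(t_{2l-1},\,t_{2l-1}+c\Delta_{i(l)})$ *ramp* $l$. The heights $m_l$ are chosen below. By Lemma 2.1, the prescription amounts to

$$f_1(t)=U(t)+\frac{U(t)^2+1}{2(t-U(t))}, \tag{7.1}$$

with the same formula for $f_2$ in terms of $V$.

*The trajectory.* We impose $\epsilon_k=1$, and $\alpha_k=\rho^i$ in cycles of level $i$. Take

$$B_k=\begin{pmatrix}a_k&\beta_k\\0&W\end{pmatrix},\qquad a_1=A_{i_0},\qquad\beta_1=\frac{\kappa}{1+\kappa}.$$

The update preserves the second row because $V$ is affine. We prove by induction that

$$|U(t_k)-1|+|V(w_k)/W-1|+|\beta_k-\beta_1|\le1/i_0, \tag{7.2}$$

and that each cycle $l$, of level $i$, has the following properties.

(a) $a_{2l-1}=A_i$, and all earlier ramps lie to the left of $t_{2l-1}-(b+c/2)\Delta_i$.

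(b) $c\Delta_i\le t_{2l+1}-t_{2l-1}\le\Delta_i$.

(c) $0<m_l=O(\rho^i)$, and each iteration of the cycle changes the left side of (7.2) by $O(\rho^i)$.

Both $3/t_1$ and $\sum_iN_i\rho^i$ are $o(1/i_0)$. So (c) for the earlier iterations implies (7.2). The numbers $N_i\Delta_i\asymp\sqrt W\rho^{-(\vartheta-1/2)i}$ grow geometrically, and $A_i\asymp\rho^{i/2}/\sqrt W$. Hence (b) for the earlier cycles implies

$$t\asymp N_i\Delta_i,\qquad t^{-2}=o(A_i)\qquad\text{for }|t-t_{2l-1}|\le\Delta_i. \tag{7.3}$$

The components of $\Psi^0$ and $\Psi^\epsilon$ differ by at most $1/(2t)$ and $1/(2w)$, respectively. So in both algorithms the right-hand side satisfies $-B_kp_k=(1+o(1),\,(1+o(1))W)$. Consequently

$$p_k=-\Big(\frac{1+o(1)}{(1+\kappa)a_k},\ 1+o(1)\Big). \tag{7.4}$$

Let $j_k$ be the secant slope of $U$ between $t_k$ and $t_{k+1}$, and let $\xi_k=O(a_k)$ be the ratio of the second component of $p_k$ to the first. The first row of the update reads

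$$a_{k+1}-a_k=\frac{j_k-(1+\kappa+o(1))a_k}{1+\xi_k^2},\qquad \beta_{k+1}-\beta_k=\xi_k(a_{k+1}-a_k).$$

For $0<|a_k|\le A_{i_0}$, this gives

$$a_{k+1}=-(\kappa+o(1))a_k+(1+o(1))j_k, \tag{7.5}$$

where the $o(1)$ terms do not depend on $j_k$.

By (a) and (7.4), the first step of cycle $l$ changes $t$ by $-(b+o(1))\Delta_i$. It meets no ramp, so $j_{2l-1}=o(A_i)$ by (7.3). Thus $a_{2l}=-(\kappa+o(1))A_i$.

The second step therefore changes $t$ by $(b/\kappa+o(1))\Delta_i$, and

$$t_{2l+1}-t_{2l-1}=(b+2c+o(1))\Delta_i.$$

This proves (b), and the statement about ramps in (a) for the next cycle. The second step crosses all of ramp $l$ and meets no other ramp. Its endpoints do not depend on $m_l$. By (7.5),

$$a_{2l+1}=(\kappa^2+o(1))A_i+(1+o(1))\frac{m_l}{t_{2l+1}-t_{2l}}.$$

The target $A_{i(l+1)}$ is either $A_i$ or $\sqrt\rho A_i$, and $\kappa^2<\sqrt\rho$. So we can achieve $a_{2l+1}=A_{i(l+1)}$ with $0<m_l=O(A_i\Delta_i)=O(\rho^i)$.

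In each of the two iterations, $U$ and $V/W$ change by $O(\rho^i)$, and $\beta$ changes by $O(A_i^2)=O(\rho^i)$. This proves (c), with constants independent of $l$, and completes the induction. All $B_k$ are nonsingular, and $t_k\to\infty$.

*The mapping.* With $S=(U^2+1)/(2(t-U)^2)$, differentiation of (7.1) gives

$$f_1'=U'\Big(\frac{t}{t-U}+S\Big)-S.$$

For $t\ge t_1/4$ we have $0<U<2$ and $U'\ge3/t^2>S$. Hence $f_1'>0$. The corresponding formula gives $f_2'\ge W/2-1>0$ on $|w-4W|\le2$.

Extend both functions to $R$ by their tangent lines. On a ramp of level $i$, we have $U'=O(A_i)$ and $U''=O(\rho^i/\Delta_i^2+t^{-3})=O(1)$. So both derivatives are bounded and Lipschitz, and $f_1'=O(1)$.

Since $f_1'(t_1/4)=O(t_1^{-2})$, we have $f_1(0)=1+o(1)>0$. Also $f_2(4W-2)<0<f_2(4W)$. The unique solution is therefore $(0,w^*)$, where $w^*>0$ is the zero of $f_2$. It is strictly complementary, and $f_2'(w^*)>0$. This proves (i).

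*The line search.* Consider an iteration of level $i$ and a trial value $\alpha\le1$. Let $(s',s'')=\alpha p_k$, and let $(y',y'')$ be the resulting change in $-\Psi^\epsilon$. The trial point satisfies $|w-4W|\le2$, so

$$y''=-(1+o(1))\alpha W.$$

By (7.3), every ramp that meets $[t_k/2,\infty)$ has level at least $i-O(1)$. Thus $U'=O(A_i)$ on that interval, and $y'=O(\alpha)$ if $|s'|\le t_k/2$. In all cases $y'=O(|s'|)$. Finally,

$$Z:=\sigma_2\|\alpha p_k\|^2=(\hat b^2+o(1))\,\frac{\alpha}{\rho^i}\,(1-\sigma_1)\alpha W, \tag{7.6}$$

where $\hat b$ is $b$ or $b/\kappa$. In both cases $\rho<\hat b^2<1$.

For $\alpha=\rho^i$, both $\|(y',y'')\|$ and the decrease in the residual norm equal $(1+o(1))\alpha W$, by (7.2). Since $\hat b^2<1$, condition (1.3) holds.

Now let $\alpha\ge\rho^{i-1}$. By the triangle inequality, (1.3) would imply

$$Z\le(1-\sigma_1)(|y'|+|y''|)+\eta_k.$$

Here $y'=o(Z)$, because either $y'=O(\alpha)$, or $|s'|>t_k/2$ and $y'=O(Z/t_k)$. Also $\eta_k=o(\rho^iW)=o(Z)$. For $i=i_0$ this holds because $\rho^{i_0}W\to\infty$. For $i>i_0$ it holds because $k\ge N_{i-1}$ and $\vartheta\omega>1$.

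We would therefore have $Z\le(1+o(1))(1-\sigma_1)\alpha W$. This contradicts (7.6), since $\hat b^2>\rho$. Hence the line search selects $\alpha_k=\rho^i$.

Both $\|\Psi^0(x_k)\|$ and $\|\Psi^\epsilon(x_k)\|$ equal $(1+o(1))W$. So for large $i_0$ the value $\epsilon_1=1$ is admissible and is never reduced. This proves (ii) for both algorithms. □

## 8. Discussion

The weight $\sigma_1$ governs how far the line search (1.3) protects a Broyden-like method from escaping to infinity. For monotone complementarity problems, the safe level in Theorem 7.1 grows like $1/\sqrt{1-\sigma_1^2}$, and for Algorithm 2, where $\sigma_1=1$, no restriction remains. Theorem 7.2 applies to both right-hand sides, so the change in Step 1 alone does not explain this. In that example the smoothed residual norm decreases at every iteration, so the failure is not caused by the nonmonotonicity of the line search either.

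The results have the following limits. When the solution set is unbounded, we prove convergence of the residual but not boundedness of the iterates. For nonlinear constraints, that convergence is then proved only along $\bar K$. The superlinear rate still needs strict complementarity and nonsingularity. We make no claim for general $P_0$ functions with unbounded level sets, and we have not tested the methods numerically. It remains open whether the bound $\omega\ge3/2$ can be lowered, and whether Theorem 7.2 extends to $\rho\ge1/4$.

## References

[1] E.D. Andersen and Y. Ye (1999). On a homogeneous algorithm for the monotone complementarity problem. *Math. Programming* **84** 375-399.

[2] C.G. Broyden, J.E. Dennis, Jr. and J.J. Moré (1973). On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.* **12** 223-245.

[3] P. Deuflhard (2004). *Newton Methods for Nonlinear Problems*, Springer, Berlin.

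[4] F. Facchinei, A. Fischer, C. Kanzow and J.-M. Peng (1999). A simply constrained optimization reformulation of KKT systems arising from variational inequalities. *Appl. Math. Optim.* **40** 19-37.

[5] F. Facchinei and J.S. Pang (2003). *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York.

[6] A. Griewank (1986). The 'global' convergence of Broyden-like methods with a suitable line search. *J. Austral. Math. Soc. Ser. B* **28** 75-92.

[7] K. Hotta and A. Yoshise (1999). Global convergence of a class of non-interior point algorithms using Chen-Harker-Kanzow-Smale functions for nonlinear complementarity problems. *Math. Programming* **86** 105-133.

[8] R. Jiang and A. Mokhtari (2024). *Online learning guided quasi-Newton methods with global non-asymptotic convergence*, arXiv:2410.02626.

[9] C. Kanzow (1996). Some noninterior continuation methods for linear complementarity problems. *SIAM J. Matrix Anal. Appl.* **17** 851-868.

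[10] M. Kojima, N. Megiddo, T. Noma and A. Yoshise (1991). *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, Berlin.

[11] D. Li and M. Fukushima (1998). *Broyden-like methods for variational inequality and nonlinear complementarity problems with global and superlinear convergence*, manuscript, Kyoto University, September 17, 1998.

[12] D. Li and M. Fukushima (2000). A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. *Optim. Methods Softw.* **13** 181-201.

[13] R.D.C. Monteiro and J.S. Pang (1996). Properties of an interior-point mapping for mixed complementarity problems. *Math. Oper. Res.* **21** 629-654.

[14] B. O'Donoghue (2020). *Operator splitting for a homogeneous embedding of the linear complementarity problem*, arXiv:2004.02177.

[15] P. Sopasakis, K. Menounou and P. Patrinos (2019). *SuperSCS: fast and accurate large-scale conic optimization*, arXiv:1903.06477.

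[16] D. Sun (1999). A regularization Newton method for solving nonlinear complementarity problems. *Appl. Math. Optim.* **40** 315-339.

[17] A. Themelis and P. Patrinos (2019). SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. *IEEE Trans. Automat. Control* **64** 4875-4890.

[18] M.J. Todd (2004). Detecting infeasibility in infeasible-interior-point methods for optimization. In *Foundations of Computational Mathematics, Minneapolis 2002*, Cambridge University Press, 157-192.
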